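# ZIG-ZAGGING OF A VARIABLE METRIC METHOD ON CONVEX POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a uniformly convex function, Ritter's variable metric method for linearly constrained minimization changes its active set only finitely often. We determine how far this extends to convex polynomials, assuming linearly independent active constraints and a bounded level set. It holds for degree at most four. It fails for a strictly convex polynomial of degree six in two variables, however the anti-zig-zagging tolerances are chosen. If the multiplier in the dropping test is raised to a power $p\ge1$, it holds for all convex polynomials of even degree $d\ge4$ if and only if $p\ge(2d-2)/(d+2)$. For a polynomial of degree eight and a sufficient decrease constant at most $0.1$, we construct admissible step sizes for which the original method has error at least $\exp(-C\sqrt j)$ after $j$ iterations. For convex polynomials in two variables this is the exact worst case, apart from the constants.

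AMS (MOS) Subject Classification: 90C25, 90C30, 90C53

Key Words: linearly constrained minimization, variable metric method, zig-zagging, convex polynomial, lower bound

## SIGNIFICANCE AND EXPLANATION

An active set method treats some inequality constraints as equations. It releases one of them when the gradient along the current face is small compared with a multiplier. A variable metric method loses its curvature information in a direction when a constraint blocks that direction, so a constraint should not be released and met again indefinitely.

Tightening the release test after every release prevents this if the function has positive curvature in all directions. We show that the safeguard can fail at a flat minimum, even for simple polynomials, and that the work can then grow like the square of the number of correct digits. We also find the weakest power law test that prevents the failure.

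## 1. Introduction

Ritter [13] combined the Broyden-Fletcher-Goldfarb-Shanno (BFGS) update with an active set strategy. A constraint is dropped when the projected gradient is at most $\gamma_j$ times the largest multiplier, and $\gamma_j$ is reduced at every drop. His Lemma 2 shows, without strict complementarity, that the active set is eventually constant if the objective function is uniformly convex. The method then inherits the convergence rate of the unconstrained one.

Later results of this type also require nondegeneracy or a second order condition. Burke and Moré [1] assume nondegeneracy. Dostál [7] and di Serafino, Toraldo, Viola and Barlow [6] use a similar test to obtain finite termination on degenerate strictly convex quadratic problems. Hager and Zhang [9] treat degenerate nonlinear problems under the strong second order sufficient condition. The identification theorems in [2] and, under an error bound, in [4] admit degeneracy, but leave open whether a constraint with zero multiplier is met infinitely often.

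Here we allow zero multipliers together with a singular Hessian matrix. Sections 3 and 4 determine, for each degree, the exact power of the multiplier needed in the test. Ritter's power one suffices up to degree four and no further. Section 5 shows that zig-zagging can reduce the rate to $\exp(-C\sqrt j)$, and Section 6 proves a matching upper bound for two variables. To our knowledge, neither the threshold nor this rate was known. For comparison, suitably initialized unconstrained BFGS converges linearly on powers of a Euclidean norm [10]. The lower bound for unconstrained convex problems in [5] needs a dimension that grows with the number of iterations.

Lemma 1 adapts arguments of Powell [11] and Ritter [13], and Lemma 2 uses Glaeser's inequality [8]. Powell [12] observed on quadratic functions that BFGS can need logarithmically many steps to correct an overestimated curvature. Prescribed admissible step sizes also occur in Dai's nonconvex example [3].

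## 2. Description of the algorithm

The problem is to minimize $F(x)$ over $R=\{x\in E^n\mid Ax\le b\}$. The rows of $A$ are $a_i'$, and $g_j=\nabla F(x_j)$. The following is assumed throughout.

**Assumption 1:** $F$ is convex and twice continuously differentiable on $E^n$. At each point of $R$ the active $a_i$ are linearly independent. The starting point $x_0$ is an extreme point of $R$, and $\{x\in R\mid F(x)\le F(x_0)\}$ is bounded.

Let $F^*$ be the optimal value and $\Delta_j=F(x_j)-F^*$. Let $I_j$ be the active set at $x_j$, let $T_j=\{x\mid a_i'x=0,\ i\in I_j\}$, and let $\hat g_j$ be the orthogonal projection of $g_j$ onto $T_j$. For $i\in I_j$ define $c_{ij}\perp T_j$ by $a_i'c_{ij}=1$ and $a_k'c_{ij}=0$ for the other $k\in I_j$. Put
$$\lambda_j=\max\{0,\ c_{ij}'g_j\ (i\in I_j)\}.$$

The algorithm carries a positive semidefinite matrix $H_j$ with range $T_j$, starting with $H_0=0$. Its inverse on $T_j$ is denoted by $B_j$. In [13] a factor of $H_j$ is stored, but the iterates depend only on $H_j$. We fix $0<\delta_1<\delta_2<1$ with $\delta_1<1/2$, and an exponent $p\ge1$. Ritter's algorithm is the case $p=1$.

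**Step 1:** Stop if $\hat g_j=0$ and $\lambda_j=0$. Otherwise, if
$$\|\hat g_j\|\le\gamma_j\lambda_j^p,\tag{2.1}$$
drop a constraint $k$ with $c_{kj}'g_j=\lambda_j$ by setting $s_j=c_{kj}$. If (2.1) fails, set $s_j=H_jg_j$.

**Step 2:** Call $\sigma>0$ *acceptable* if it satisfies the decrease condition and the slope condition
$$F(x_j-\sigma s_j)\le F(x_j)-\delta_1\sigma g_j's_j,\qquad \nabla F(x_j-\sigma s_j)'s_j\le\delta_2g_j's_j .$$
Take $\hat\sigma_j=1$ if this is acceptable and any acceptable $\hat\sigma_j$ otherwise ($\hat\sigma_j=\infty$ if there is none). With $\sigma_j^*$ the largest feasible step, set $\sigma_j=\min\{\hat\sigma_j,\sigma_j^*\}$ and $x_{j+1}=x_j-\sigma_js_j$.

**Step 3:** Let $y_j=g_j-g_{j+1}$, with projection $\hat y_j$ onto $T_j$.

*Case 1* (the active set is unchanged):
$$B_{j+1}=B_j-\frac{\hat g_j\hat g_j'}{g_j's_j}+\frac{\hat y_j\hat y_j'}{\sigma_jy_j's_j}.$$

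*Case 2* (a constraint is dropped): $H_{j+1}=H_j+c_{kj}c_{kj}'$.

*Case 3* (a constraint is added): $B_{j+1}$ is the restriction of the quadratic form $B_j$ to $T_{j+1}$.

*Case 4* (both occur): Apply Case 3 and then Case 2, or keep $H_j$ if $T_{j+1}=T_j$.

As in [13], the tolerances are positive and convergent, and
$$\lim\gamma_j=0\quad\text{if and only if there are infinitely many drops.}\tag{2.2}$$
If $k_j$ denotes the number of drops before iteration $j$, Ritter's specific choice is
$$\gamma_j=\gamma_0\gamma^{k_j},\qquad 0<\gamma<1.\tag{2.3}$$

A *run* is any sequence generated by these rules. We write $\beta_j=g_j's_j$ and $\tau_j=\sigma_j\beta_j$. By convexity, $\Delta_j-\Delta_{j+1}\ge\delta_1\tau_j$ in all four cases. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $c\le X/Y\le C$. We often use the equivalence of all norms on the polynomials of bounded degree in one or two variables.

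## 3. Finitely many changes of the active set

**Lemma 1:** In every infinite run, $\Delta_j\to0$.

**Proof:** Suppose $F(x_j)\downarrow\bar F>F^*$. For an optimal $z$ we have $\Delta_j\le g_j'(x_j-z)\le C(\|\hat g_j\|+\lambda_j)$. Hence $\|\hat g_j\|+\lambda_j\ge c$.

Assume first that there are finitely many drops. Then eventually only Case 1 occurs and, by (2.2) and the failure of (2.1), $\|\hat g_j\|\ge c$. Convexity gives $\|y_j\|^2\le C\sigma_jy_j's_j$, so that
$$\operatorname{tr}B_{j+1}\le\operatorname{tr}B_j-\frac{\|\hat g_j\|^2}{\beta_j}+C,\qquad \det B_{j+1}\ge\frac{1-\delta_2}{\sigma_j}\det B_j.\tag{3.1}$$
Over the first $N$ of these iterations, the trace and $\sum1/\beta_j$ are $O(N)$. The inequality of the means gives $\prod\beta_j\ge c^N$. The determinant is $O(N^n)$, so $\prod\sigma_j\ge c^N$. This contradicts $\tau_j\to0$.

Assume now that there are infinitely many drops. Along them $\hat g_j\to0$, hence eventually $\lambda_j\ge c$, and therefore $\sigma_j\to0$. Such short steps violate the slope condition, so all late drops belong to Case 4. Thus $|I_j|$ is eventually nondecreasing and then constant. From that point on, the active set changes only by exchanging one constraint at a drop.

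Any set $I$ that occurs infinitely often therefore occurs at infinitely many drops. A cluster point of the corresponding $x_j$ minimizes $F$ on $L_I=\{x\mid a_i'x=(b)_i,\ i\in I\}$, so this minimum is $\bar F$. Choose an exchange from $I$ to $I^*=I-\{k\}+\{\ell\}$ that occurs infinitely often, and a cluster point $\bar x$ of the points where it occurs. Then $\bar x$ minimizes $F$ on both $L_I$ and $L_{I^*}$. By linear independence, the coefficient of $a_k$ in $\nabla F(\bar x)$ is zero. This contradicts $\lambda_j\ge c$. ∎

For even $d\ge4$ put
$$p_d=\frac{2d-2}{d+2}.$$
Thus $p_4=1$, $p_6=5/4$, and $p_d\uparrow2$.

**Lemma 2:** Let $f\ge0$ be a convex polynomial of degree at most $d$ with $f(0)=0$. Let $P$ be the orthogonal projection onto a subspace $T$. Then
$$\|\nabla f(x)\|^{p_d}\le C\|P\nabla f(x)\|\qquad\text{for }x\in T,\ \|x\|\le1.$$

**Proof:** The zero set $Z$ of $f$ is convex. Since $f$ is a polynomial, $Z$ contains the line through each of its segments, so $Z$ is a subspace. By convexity, $f$ is invariant under translations in $Z$. We may therefore assume that $x\ne0$ is orthogonal to $T\cap Z$. Then $f(e)\ge c$ for $e=x/\|x\|$, by compactness. A polynomial $q$ of degree at most $d$ satisfies $|q(1)|\le Ct^{-d}\max_{[0,t]}|q|$ for $0<t\le1$. Since $f$ is nondecreasing on rays from the origin,
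$$c\|x\|^d\le f(x)\le x'\nabla f(x)\le\mu\|x\|,\qquad \mu=\|P\nabla f(x)\|.\tag{3.2}$$

Let $G$ be the Hessian matrix of $f$ and let $\psi(w)=e'G(w)e\ge0$. For a small fixed $t>0$, independent of $e$, and all $\|w\|\le1$,
$$0\le\psi(w-t\nabla\psi(w))\le\psi(w)-\tfrac t2\|\nabla\psi(w)\|^2.$$
Thus $\|\nabla\psi\|^2\le C\psi$ on the unit ball. Taylor's formula gives
$$\nabla f(x)-G(0)x=\|x\|^2\!\int_0^1(1-t)\nabla\psi(tx)\,dt,\qquad f(x)=\|x\|^2\!\int_0^1(1-t)\psi(tx)\,dt.$$
By the Cauchy-Schwarz inequality and (3.2),
$$\|\nabla f(x)-G(0)x\|\le C\|x\|\sqrt{f(x)}\le C\mu^{1/2}\|x\|^{3/2}\le C\mu^{1/p_d}.$$

If $w\in T$ and $PG(0)w=0$, then $w'G(0)w=0$ and so $G(0)w=0$. Hence $\|G(0)w\|\le C\|PG(0)w\|$ on $T$. It follows that $\|\nabla f(x)\|\le C(\mu+\mu^{1/p_d})$. This proves the lemma, because $\mu$ is bounded and $p_d\ge1$. ∎

**Theorem 1:** Let Assumption 1 and (2.2) hold. Suppose that $p\ge2$, or that $F$ is a polynomial of degree at most $d$ and $p\ge p_d$. Then the active set changes only finitely often in every run. In particular, this holds for Ritter's algorithm on convex polynomials of degree at most four.

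**Proof:** Otherwise there are infinitely many drops. Choose a subsequence of them with $I_j=I$ and $x_j\to z$. By Lemma 1, $z$ is optimal. Since $\hat g_j\to0$, $\nabla F(z)$ is a combination of the $a_i$, $i\in I$. By linear independence, its coefficients are the Kuhn-Tucker multipliers and are nonpositive. With $f(x)=F(z+x)-F(z)-\nabla F(z)'x$ we obtain
$$0<\lambda_j\le C\|\nabla f(x_j-z)\|,\qquad \hat g_j=P\nabla f(x_j-z),$$
where $P$ projects onto $T_j$.

In the polynomial case, Lemma 2 and (2.1) give $\lambda_j^{p_d}\le C\gamma_j\lambda_j^p$. This is impossible, since $\gamma_j\to0$ and $\lambda_j$ is bounded. For general $F$, convexity gives $\|\nabla f(x)\|^2\le Cx'\nabla f(x)\le C\|P\nabla f(x)\|$ for bounded $x\in T_j$. The same argument then applies with $2$ in place of $p_d$. ∎

## 4. Infinite zig-zagging

The examples in this section and the next have $x=(u,v)$ and
$$u\le\tfrac14,\qquad -v\le0,\qquad x_0=(\tfrac14,0).\tag{4.1}$$
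The set $\{v=0,\ u<1/4\}$ is called the *edge*. There $B_j$ is a number. Subscripts $u,v$ denote partial derivatives of $F$ and components of vectors.

For $d=2m\ge6$ let
$$F(u,v)=u^{2m}-\varepsilon u^{m+1}v+u^2v^2+\varepsilon^{-1}(v^2+v^4).\tag{4.2}$$
If $0<\varepsilon<1/16$ and $\varepsilon m(m+1)\le2$, then
$$F_{uu}\ge4mu^{2m-2}+v^2,\qquad F_{vv}=2u^2+\varepsilon^{-1}(2+12v^2),$$
$$F_{uv}^2\le32u^2v^2+2u^{2m}\le32v^2+32u^{2m-2}v^2+2u^{2m}.$$
The Hessian matrix is therefore positive definite except at the origin. So $F$ is strictly convex with minimizer $0$, and Assumption 1 holds.

**Theorem 2:** Let $d=2m\ge6$ and $1\le p<p_d$. Let $\varepsilon$ be sufficiently small, depending only on $m$ and $\delta_2$. For any tolerance rule satisfying (2.2), problem (4.1), (4.2) has runs such that

i) the line search is exact whenever the constraint $-v\le0$ is dropped, and

ii) $u_{j+1}\ge\delta_2u_j/2$ for all $j$.

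Every such run drops and adds this constraint infinitely often.

**Proof:** Constants in this proof depend only on $m$ and $\delta_2$. We show inductively that i) and ii) can be met, and that they imply
$$u_j>0,\qquad B_j\ge4mu_j^{2m-2}\tag{4.3}$$
at every iterate on the edge. Note that the shortest step satisfying the slope condition is always acceptable.

For small $\varepsilon$, the constraint $u\le1/4$ has the larger multiplier at $x_0$ and is dropped. The unit step increases $F$, and the shortest acceptable step satisfies ii). Since $B_1=1$, (4.3) holds.

In a step along the edge, the unit step reduces $u$ by at most $u_j/2$, by (4.3). The shortest acceptable step multiplies $u$ by $\delta_2^{1/(2m-1)}$. Thus ii) can be met. The number $B_{j+1}$ is a mean value of $F_{uu}$ over the step, so (4.3) persists.

On the edge, (2.1) reads
$$2mu_j^{2m-1}\le\gamma_j\varepsilon^pu_j^{p(m+1)},$$
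and $p(m+1)<2m-1$. If the run stayed on the edge, then $u_j\to0$ while $\gamma_j$ would be bounded away from zero, so the test would eventually hold. Hence the constraint is dropped at some point $(t,0)$. We show that it is active again three iterations later.

*First iteration.* The unit step increases $F$. The exact step leads to $(t,v^*)$ with $0<v^*\le\varepsilon^2t^{m+1}/2$. It is acceptable because $F_v(t,\cdot)$ is convex for $v\ge0$ and $\delta_1<1/2$. The new matrix $B$ is diagonal with second entry $1$. On the rectangle $\delta_2t/4\le u\le t$, $0\le v\le v^*$ we have
$$F_u=2mu^{2m-1}(1+O(\varepsilon)),\qquad F_v=O(\varepsilon t^{m+1}).\tag{4.4}$$

*Second iteration.* Since $F_v(t,v^*)=0$, the step is parallel to the edge. By (4.3) and (4.4), ii) can be met as before. The new point $(t_1,v^*)$ satisfies $\delta_2t/2\le t_1\le(1-c)t$, the upper bound coming from the slope condition. Its gradient $g=(g_u,\eta)$ and the gradient difference $y=(y_u,-\eta)$ satisfy
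$$g_u\asymp y_u\asymp t^{2m-1},\qquad \eta=\varepsilon(t^{m+1}-t_1^{m+1})-2v^*(t^2-t_1^2)\asymp\varepsilon t^{m+1}.$$
The updated matrix is $B=\operatorname{diag}(0,1)+yy'/(y_u(t-t_1))$.

*Third iteration.* Solving $Bs=g$ gives
$$s_v=\Big(1+\frac{g_u}{y_u}\Big)\eta\asymp\varepsilon t^{m+1},\qquad s_u=\frac{(t-t_1)g_u+\eta s_v}{y_u}\asymp t.$$
Hence $\sigma^*=v^*/s_v=O(\varepsilon)$. By (4.4), $\nabla F's=(1+O(\varepsilon))g's$ along the whole feasible part of the ray. The slope condition fails there, so the step ends on the edge, at a point with $u=t_1(1-O(\varepsilon))<t_1$. The restricted matrix is $y_u/(t-t_1)\ge4mt_1^{2m-2}$. This restores (4.3). ∎

**Remark:** Theorems 1 and 2 show that $p_d$ is the exact threshold for degree $d$. They also show that $p=2$ is the smallest exponent that works for all convex polynomials.

## 5. Sublinear convergence

In Case 2 the curvature assigned to the released direction does not depend on $F$. We now make it much too large. Consider the constraints (4.1) and
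$$F(u,v)=u^8-u^6v+u^4v^2+v^4.\tag{5.1}$$
With $w=u^2$ we have $F_{vv}=2w^2+12v^2$, and the determinant of the Hessian matrix is
$$w\,\big[w^2(76w^2+36wv+407v^2)+v^2(15w-12v)^2\big]\ge0.$$
So $F$ is convex. It is positive except at the origin, and Assumption 1 holds. In this section $p=1$ and $\delta_1\le1/10$. At $(r,0)$ with $0<r<1/4$, the test (2.1) reads $8r\le\gamma_j$.

**Lemma 3:** There are $r_0,K>0$ with the following property. Suppose that $x_j=(r,0)$, $0<r\le r_0$, $8r\le\gamma_j$ and
$$r^{-6}B_j\notin[1/K,K].\tag{5.2}$$
Let $0<\rho\le1/2$. Then the run can be continued, with exactly one drop, to $x_l=(\rho r,0)$, where
$$l-j\ge c\log(1/r),\qquad (\rho r)^{-6}B_l\asymp r^{8/5}\rho^{-6}.\tag{5.3}$$
All constants depend only on $\delta_1$ and $\delta_2$.

**Proof:** The constraint is dropped at $x_j$. As in Theorem 2, the unit step increases $F$ and the exact step is acceptable. We take the exact step, which leads to $(r,r^2v_*)$, where $4v_*^3+2v_*=1$ and $v_*>1/3$.

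Measure $u$, $v$ and $F$ in units of $r$, $r^2$ and $r^8$. This preserves (5.1) and all iterations of Cases 1 and 3, including their step sizes. The current point and matrix become
$$(1,v_*),\qquad B=\operatorname{diag}(r^{-6}B_j,\ 1/h),\qquad h=r^4.$$
The search direction is parallel to the $u$-axis. For large $K$, (5.2) makes the unit step either too short or too long to be acceptable.

Let $\phi(u)=u^8-v_*u^6+v_*^2u^4$. For $0<|u|\le1$ we have $\phi\asymp u^4$, $\phi'\asymp u^3$ and $\phi''=O(u^2)$. Moreover,
$$9\phi-u\phi'=u^4(u^4-3v_*u^2+5v_*^2)\ge0.$$
We can therefore fix a small $\theta\in(0,1/2)$ such that, for $0<w\le1$ and $|u|\le\theta w$,
$$|\phi'(u)|\le\tfrac12\delta_2\phi'(w),\qquad \phi(w)-\phi(u)\ge\tfrac2{19}(w-u)\phi'(w).\tag{5.4}$$
Since $\alpha_0=\phi'(\theta w)/(\phi'(w)-\phi'(\theta w))=O(\theta^3)$, we can also require
$$\phi'(\theta w-\alpha_0w)\ge\tfrac12(1+\delta_2)\phi'(\theta w).\tag{5.5}$$
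Put $w_i=\theta^i$, and let $N$ be the largest index with $w_N\ge h^{1/5}$. Then $N\asymp\log(1/r)$ and $w_N\asymp h^{1/5}$. Below, $o(\cdot)$ refers to $r\to0$, uniformly in $i$ and $\rho$.

*The slow steps.* For $i=0,\dots,N$ we construct an iterate with first coordinate $w_i$ at which the unit step is not acceptable. Its search direction will be a positive multiple of $e_i=(1,\kappa_i)$, and
$$|\kappa_i|\le h^{3/4},\qquad h/2\le h_i\le2h,\qquad\text{where }h_i=e_i'Be_i/\det B.\tag{5.6}$$
This holds for $i=0$, with $\kappa_0=0$ and $h_0=h$. Suppose it holds up to $i$. On the part $|u|\le w_i$ of the search line we have $|v-v_*|\le2h^{3/4}$, and hence
$$e_i'\nabla F=\phi'(u)+O(h^{3/4})=\phi'(u)+o(w_i^3).\tag{5.7}$$
By (5.4) and $\delta_1<2/19$, each point of this line with $|u|\le\theta w_i$ is an acceptable next iterate.

Let $g$ be the gradient at such a point and $y$ the gradient difference. Put $t=w_i-u$ and $q=(-\kappa_i,1)$. Then $y'e_i\asymp w_i^3$, and the updated matrix is
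$$B^+=\frac{qq'}{h_i}+\frac{yy'}{t\,y'e_i},\qquad \det B^+=\frac{y'e_i}{h_it}.\tag{5.8}$$
Write $g=\alpha y+\zeta q$, where $\alpha=g'e_i/y'e_i$ and $\zeta=g_v-\alpha y_v$ are bounded. The solution of $B^+s=g$ is
$$s=s_ue_i+(0,h_i\zeta),\qquad s_u=\alpha t-\frac{h_i\zeta y_v}{y'e_i}=\alpha t+O(h^{1/5}w_i).\tag{5.9}$$

If $i<N$, choose $u=w_{i+1}$. Then $\alpha=\alpha_0+o(1)\asymp1$, with $\alpha_0$ evaluated at $w=w_i$. So $0<s_u\le\alpha_0w_i$, and
$$\kappa_{i+1}-\kappa_i=\frac{h_i\zeta}{s_u}=O(h^{4/5}),\qquad \frac{h_{i+1}}{h_i}=\frac{\alpha^2t^2+h_i\zeta^2t/y'e_i}{s_u^2}=1+O(h^{1/5}).$$
There are only $O(\log(1/h))$ such increments, so (5.6) holds for $i+1$ if $r_0$ is small. By (5.5) and (5.7), the next unit step violates the slope condition. This completes the induction.

*The return to the edge.* For $i=N$, let the next iterate $x=(u,v)$ vary over $|u|\le\theta w_N$. Then $x=(0,v_*)+o(1)$ and $\zeta=4v_*^3+o(1)$. Write
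$$x-(\rho,0)=(u-\rho)e_N+(0,\xi),\qquad \xi=v_*+o(1).$$
At $u=\pm\theta w_N$, (5.9) gives $\pm s_u\asymp w_N$, and $h=o(w_N)$. The continuous function $\xi s_u-h_N\zeta(u-\rho)$ of $u$ therefore has a zero, which we choose. Then
$$s=\frac{h_N\zeta}{\xi}\,\big(x-(\rho,0)\big),$$
so the next search ray leaves $R$ at $(\rho,0)$. Furthermore,
$$g'(x-(\rho,0))=4v_*^4+o(1),\qquad F(x)-F(\rho,0)\ge\tfrac23v_*^4+o(1).$$
The unit step has length $O(h)$ and violates the slope condition. The decrease condition holds strictly at $\sigma^*$. The largest step satisfying the decrease condition thus exceeds $\sigma^*$, and it is acceptable by convexity. With this choice of $\hat\sigma$ the next iterate is $(\rho,0)$.

By (5.8), the restricted matrix is
$$\frac{\kappa_N^2}{h_N}+\frac{y_u^2}{t\,y'e_N}\asymp w_N^2\asymp r^{8/5},$$
because the first term is $O(h^{1/2})$ and $y_u\asymp w_N^3$. We have used $N+3$ iterations. Returning to the original units gives (5.3). ∎

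**Theorem 3:** Let $p=1$ and $\delta_1\le1/10$, and consider problem (4.1), (5.1).

i) With Ritter's tolerances (2.3) there is a run with
$$F(x_j)-F^*\ge\exp(-C\sqrt j)\qquad\text{for all }j\ge1.$$

ii) If $\gamma_j=\Gamma_{k_j}$, where $\{\Gamma_k\}$ is any positive sequence tending to zero, there is a run with
$$\limsup_{j\to\infty}\,(F(x_j)-F^*)^{1/j}=1.$$

**Proof:** At $x_0$ the constraint $u\le1/4$ is dropped. The unit step increases $F$, and the step to $(r_1,0)$ is acceptable for all small $r_1>0$. Since $B_1=1$, Lemma 3 applies there if $r_1$ is small enough.

For i), apply the lemma repeatedly with $\rho=\min\{\gamma,1/2\}$. This gives the points $(r_k,0)$ with $r_k=\rho^{k-1}r_1$. If $r_1$ is small, then $8r_k\le\gamma_0\gamma^k$, and (5.3) implies (5.2) at every stage. The passage from $r_k$ to $r_{k+1}$ takes at least $ck$ iterations. Hence $x_j$ precedes $(r_k,0)$ for some $k\le C\sqrt j$, and $F(x_j)\ge r_k^8$.

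For ii), perform the following for $M=1,2,\dots$. Apply the lemma once with $\rho$ so small that the new point $(r,0)$ has these properties: $r\le2^{-M}$, $8r$ is below the next $M+1$ values of $\Gamma_k$, and (5.2) holds. The last property follows from (5.3). Then apply the lemma $M$ times with $\rho=1/2$. By (5.3) this preserves (5.2), provided $r$ was taken small enough. At the end,
$$j\ge cM\log(1/r),\qquad F(x_j)=(2^{-M}r)^8\ge r^{16}.$$
Thus $F(x_j)^{1/j}\ge\exp(-16/(cM))$, which tends to $1$. ∎

## 6. A matching bound for two variables

Let $n=2$, let $F$ be a convex polynomial, and let $z$ be optimal. Up to the end of Lemma 4, constants depend only on $\delta_1$, $\delta_2$ and the degree.

For an iteration of Case 1, the convex polynomial $\pi(t)=F(x_j-t\sigma_js_j)-F(x_j)+t\tau_j$ satisfies
$$\pi(0)=\pi'(0)=0,\qquad \pi(1)\le\tau_j,\qquad \pi'(1)\ge(1-\delta_2)\tau_j.$$
By equivalence of norms, $\pi'(1)\le C\tau_j$. Let $\bar x_j=x_j-t_j\sigma_js_j$ minimize $F$ on the search line, so that $\pi'(t_j)=\tau_j$. Then $\pi''\le C\tau_j/t_j$ on $[0,t_j]$, and the lower bound for $\pi'(1)$ gives $t_j\le C$. With $\omega_j=F(x_j)-F(\bar x_j)$ it follows that
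$$\omega_j\asymp\tau_j\asymp\sigma_jy_j's_j\asymp\Delta_j-\Delta_{j+1}.\tag{6.1}$$

We also need the following estimate. If $r$ is a vector with $F(x_{j+1}-r)\le F(x_{j+1})$, and $x$ is $x_j$ or $\bar x_j$, then
$$\big((\nabla F(x)-g_{j+1})'r\big)^2\le C\tau_j(\tau_j+g_{j+1}'r).\tag{6.2}$$
To see this, let $D(\xi,\zeta)$ be $F(x_{j+1}+\xi\sigma_js_j-\zeta r)$ minus its linearization at $\xi=\zeta=0$. This polynomial is convex and nonnegative, with $D(1,0)\le C\tau_j$ and $D(0,1)\le g_{j+1}'r$. Equivalence of norms on the unit interval and the unit triangle gives $D_{\xi\xi}\le C\tau_j$ and $D_{\zeta\zeta}\le C(\tau_j+g_{j+1}'r)$ for $\zeta=0$ and bounded $\xi$. Now use $D_{\xi\zeta}^2\le D_{\xi\xi}D_{\zeta\zeta}$ and integrate with respect to $\xi$.

Call an iteration *free* if it belongs to Case 1 and no constraint is active. For such an iteration, $B_j-g_jg_j'/\beta_j=q_jq_j'$ with $q_j\ne0$ and $q_j's_j=0$. With an exponent $\nu\ge2$ to be chosen, define
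$$\Lambda_j=1+\frac{(q_j'(x_j-z))^2}{\Delta_j},\quad W_j=1+\frac{\omega_j\Lambda_j}{\Delta_j},\quad U_j=W_j\Lambda_j^2,\quad V_j=W_j\Lambda_j^\nu.$$

**Lemma 4:** There are $\nu,K,\varepsilon_0$ such that the following holds whenever iterations $j$ and $j+1$ are free. Here $Q=\Delta_j/\Delta_{j+1}$.

i) $\max\{1,\sigma_{j+1}\}\,U_{j+1}\le CQ^6U_j$ and $V_{j+1}\le CQ^{\nu+4}V_j$.

ii) If $\Lambda_j\ge K$ and $\omega_j\le\varepsilon_0\Delta_j$, then $V_{j+1}\le e^{-c}Q^{\nu+4}V_j$.

iii) If $\Lambda_j<K$, then $\sigma_{j+1}U_{j+1}\le C(\omega_{j+1}/\Delta_j)Q^8U_j$.

**Proof:** Dividing $F$ and the matrices $B$ by $\Delta_j$, we may assume $\Delta_j=1$. Omit the index $j$ from $\omega,\Lambda,W,U,V$. A superscript $+$ denotes their values at $j+1$, computed with denominator $1$ instead of $\Delta_{j+1}$. Then $U_{j+1}\le Q^4U^+$, $V_{j+1}\le Q^{\nu+2}V^+$ and $\omega,\omega^+\le C$. Write $g,s,\beta,\sigma$ for $g_{j+1},s_{j+1},\beta_{j+1},\sigma_{j+1}$, so that $\sigma\beta\asymp\omega^+$.

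With $\bar y=y_j/\sqrt{\sigma_jy_j's_j}$ we have $B_{j+1}=q_jq_j'+\bar y\bar y'$. Hence, for some angle $\varphi$,
$$g=\sqrt\beta\,(\bar y\cos\varphi+q_j\sin\varphi),\qquad q_{j+1}=\pm(q_j\cos\varphi-\bar y\sin\varphi),$$
$$\bar y's=\sqrt\beta\cos\varphi,\qquad q_j's=\sqrt\beta\sin\varphi.$$
Let $r=x_{j+1}-z$. Convexity and equivalence of norms give $1/Q\le g'r\le C$. By (6.2), $|\bar y'r|\le C$. Since $\Lambda=1+(q_j'r)^2$ and $(g'r)^2\le\beta\,r'B_{j+1}r$, we obtain
$$\sqrt{\Lambda^+}\le\sqrt\Lambda\,|\cos\varphi|+C,\qquad 1\le CQ^2\beta\Lambda,\qquad \sigma\le CQ^2\omega^+\Lambda.\tag{6.3}$$
From $|g'\sigma_js_j|\le C\tau_j$, and from (6.2) applied to the vector $\sigma s$, we get
$$\beta\cos^2\varphi\le C\omega,\qquad \sigma\omega^+\cos^2\varphi\le C(\omega+\omega^+).\tag{6.4}$$
Multiplying these inequalities shows that $\omega^+\cos^4\varphi\le C\omega$.

We claim that
$$(1+\sigma)U^+\le CQ^2U.\tag{6.5}$$
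If $\Lambda\cos^2\varphi\le1$, then $U^+\le C$ and $\sigma\le CQ^2\Lambda$, which suffices. Otherwise $\Lambda^+\le C\Lambda\cos^2\varphi$, and (6.3), (6.4) give
$$(1+\sigma)(1+\omega^+\Lambda^+)\le CQ^2\big(1+(\omega+\omega^+)\Lambda\big)\le CQ^2W/\cos^4\varphi.$$
This proves (6.5). Since $\Lambda^+\le C\Lambda$, part i) follows for any fixed $\nu$. Part iii) follows from i) and (6.3) for any fixed $K$.

For ii), let $\omega\le\varepsilon_0\le1/2$, so that $Q\le2$. Both $\nabla F(\bar x_j)$ and $w=g-\sqrt\beta\,\bar y\cos\varphi$ are multiples of $q_j$, because $n=2$. By (6.2) and (6.4), their inner products with $r$ both equal $g'r+O(\sqrt\omega)$. For small $\varepsilon_0$, therefore, $\nabla F(\bar x_j)=\mu w$ with $0<\mu\le2$. By convexity,
$$F(\bar x_{j+1})\ge F(\bar x_j)+\mu w'(\bar x_{j+1}-\bar x_j)=F(\bar x_j)-\mu t_{j+1}\sigma\beta\sin^2\varphi.$$
Together with (6.1) this gives
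$$\omega^+\le(1-c)\omega+C\omega^+\sin^2\varphi.$$

Fix $\eta\in(0,1/2)$ so small that $\sin^2\varphi\le\eta$ implies $\omega^+\le(1-c/2)\omega$. For such angles, (6.3) and (6.4) give $\omega\Lambda\ge c$. Since $\Lambda^+/\Lambda\le\cos^2\varphi+C/\sqrt K$, we obtain
$$V^+/V\le(1-c)(1+C/\sqrt K)^{\nu+1}.$$
For $\sin^2\varphi>\eta$, (6.5) gives
$$V^+/V\le C(1-\eta+C/\sqrt K)^{\nu-2}.$$
The constants in these two bounds do not depend on $\nu$ or $K$. Choosing first $\nu$ and then $K$ large makes both bounds smaller than one. ∎

**Theorem 4:** Let $n=2$ and $p\ge1$, let $F$ be a polynomial, and let Assumption 1 and (2.2) hold. For every infinite run there is a $C$ such that
$$J\le C(1+k_J)\big(1+\log J+|\log\Delta_J|\big)\qquad\text{for all }J\ge1.\tag{6.6}$$
With the tolerances (2.3), $\Delta_J\le C\exp(-c\sqrt J)$. If there are only finitely many drops, $\Delta_J\le C\exp(-cJ)$.

**Proof:** Constants may now depend on the run. By Lemma 1 and compactness there is a $j_0$ such that, for $j\ge j_0$, the face defined by $I_j$ contains an optimal solution. In particular, $x_j$ is not an extreme point. We count the iterations $j_0\le j<J$. Put $k=1+k_J$ and $L=1+\log J+|\log\Delta_J|$. By Step 3 and (3.1), $\operatorname{tr}B_j\le CJ$.

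Cases 2 to 4 occur $O(k)$ times. In Case 1 on a one-dimensional face we have $\omega_j\ge\Delta_j$, so by (6.1) there are $O(L)$ such iterations. The free iterations form at most $k$ strings of consecutive indices. It remains to count the pairs $(j,j+1)$ within these strings.

Let $0<\varepsilon\le\varepsilon_0$. Let $N_1$ be the number of pairs with $\max\{\omega_j,\omega_{j+1}\}>\varepsilon\Delta_j$. Among the other pairs, let $N_2$ have $\Lambda_j\ge K$ and $N_3$ have $\Lambda_j<K$. The constants below are independent of $\varepsilon$. By (6.1), $N_1\le CL/\varepsilon$.

Both $\log U_j$ and $\log V_j$ lie in $[0,CL]$, and the sum of all the $\log Q$ is $O(L)$. Taking logarithms in Lemma 4 and summing over all pairs gives
$$N_2\le C(N_1+N_3+kL),\tag{6.7}$$
$$\sum\log\sigma_{j+1}\le N_3\log\varepsilon+C(N_1+N_2+N_3+kL).\tag{6.8}$$

For a lower bound on this sum, put $\ell_j=\min\{0,\log\det B_j\}$. It differs from $\log\det B_j$ by $O(L)$. The iterations that are not second members of pairs fall into $O(k)$ groups of the following three kinds, and each group lowers $\ell_j$ by at most $CL$.

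a) One iteration of Cases 2 to 4. Case 2 multiplies the determinant by one of finitely many constants. Case 3 divides it by at most $\operatorname{tr}B_j$. Case 4 preserves it or resets it to one of finitely many constants.

b) The first iteration of a string. Here (3.1) applies, with $\sigma_j=\tau_j/\beta_j\le C\operatorname{tr}B_j/\Delta_j^2$.

c) A maximal sequence of iterations of Case 1 on a one-dimensional face. After each of them $B_{j+1}\ge c\tau_j\ge c\Delta_J$.

Since $\ell_J\le0$, the net increase of $\log\det B_j$ over all second members of pairs is at most $CkL$. By (3.1),
$$\sum\log\sigma_{j+1}\ge-C(N_1+N_2+N_3+kL).$$
With (6.7) and (6.8) this yields
$$N_3\log(1/\varepsilon)\le C(N_1+N_3+kL).$$
For a sufficiently small fixed $\varepsilon$ we conclude that $N_1+N_2+N_3=O(kL)$. This proves (6.6), and with it the assertion for finitely many drops.

Finally, assume (2.3). At a drop with $j\ge j_0$ the current face contains an optimal solution, so $\Delta_j\le C\|\hat g_j\|\le C\gamma^{k_j}$. Hence $k\le CL$, and (6.6) gives $J\le CL^2$, which is the asserted rate. ∎

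**Remark:**

i) By Theorems 1 and 4, every infinite run on problem (4.1), (5.1) converges linearly in function values if $p\ge7/5$. The loss in Theorem 3 is therefore caused by the dropping test.

ii) Theorem 3 is a worst case over the step sizes permitted in [13]. It makes no claim about a particular line search routine. We have not decided whether degree six already admits sublinear convergence under (2.3), or whether Theorem 4 extends to $n>2$.
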